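\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array,booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\eqdef}{:=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Broximal Gradient Descent: The Master Theorems from One Supporting Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study one step of \emph{Broximal Gradient Descent} (BGD) for the problem $\min_x f(x)+g(x)$, with $f$ differentiable and $g$ proper, closed, and convex. Qian and Richt\'arik base the theory of this method on two master theorems. They prove the first through the subdifferential sum rule and the KKT conditions, and the second through projection onto a sublevel set. We give a shorter proof of both, at full strength, that needs none of these tools. The optimal value of the BGD subproblem is a convex function of one real variable, the squared radius. A supporting line of this function gives one inequality, and all five claims of the first theorem follow from it by two substitutions and a rearrangement. The second theorem follows from the first and from the continuity of the same function.
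\end{abstract}

\section{Introduction}

The setting of this paper is the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} F(x)\eqdef f(x)+g(x),
\end{equation}
with a differentiable, possibly nonconvex loss $f$ and a proper, closed, convex function $g$. Typical choices of $g$ are the $\ell_1$ norm and the indicator function of a constraint set.

\paragraph{Broximal gradient descent.} At a point $x_k$, linearizing $f$ produces the convex model
$$
m_k(z)\eqdef\langle\nabla f(x_k),z\rangle+g(z).
$$
Proximal gradient descent (PGD) minimizes $m_k(z)+\frac{1}{2\gamma}\|z-x_k\|^2$. The method BGD of \citet{qian2026} minimizes $m_k(z)$ subject to $\|z-x_k\|\le t_k$. Their main result, the first master theorem, concerns a step that fails to reach the model value of a reference point $y$. Such a step is unique, has length $t_k$, reduces the squared distance to $y$ by more than $t_k^2$, and is a PGD step. A companion theorem describes the radii for which this happens.

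\paragraph{From multipliers to slopes.} Our proofs work with the scalar function
\begin{equation}\label{eq:V}
V_k(r)\eqdef\min\left\{m_k(z)\;\middle|\;\|z-x_k\|^2\le r\right\},\qquad r\ge0.
\end{equation}
It is convex and nonincreasing, so at $r=t_k^2$ it has a supporting line of slope $-\lambda\le0$. One chain of inequalities turns this line into
\begin{equation}\label{eq:intro}
m_k(z)-m_k(x_{k+1})\ \ge\ \lambda\left(t_k^2+\|z-x_{k+1}\|^2-\|z-x_k\|^2\right),\qquad z\in\dom g.
\end{equation}
This is the familiar three-point inequality of a proximal step, with the prescribed radius $t_k$ in place of the as yet unknown displacement $\|x_{k+1}-x_k\|$. Because of this replacement, it can be proved before anything is known about the step, and the length and uniqueness of the step can then be read off from it.

\paragraph{Related work.} When $g$ is an indicator function, the BGD subproblem goes back to \citet{ferris1996}, and a master theorem was proved by \citet[Theorem~3.1]{richtarik2026broxgd}. \citet{richtarik2026secretly} rederive the step length and the distance decrease in that case, using normal cones and a case distinction on the multiplier. For general $g$, \citet{qian2026} obtain KKT conditions from the Moreau--Rockafellar sum rule \citep[Theorem~23.8]{rockafellar1970}, which in turn depends on the separation of convex sets.

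A BGD step is also a step of the ball-proximal point method applied to $m_k$. In that setting, the inner-product form of \eqref{eq:intro} is due to \citet[Theorem~D.2]{gruntkowska2025}. The most direct earlier route to the first master theorem that we know is through \citet[Lemma~2.1 and Theorem~2.3]{richtarik2026sharper}. They first show that the step lies on the sphere, then produce a subgradient parallel to the step, and finally derive an identity for the change in squared distance. Below, one lemma replaces these stages.

The ingredients of our argument are known. Reading a multiplier as a slope of the optimal value is a classical idea; see \citet{gale1967} and \citet[Section~29]{rockafellar1970}. So is the three-point inequality for proximal steps \citep{chen1993}. For an indicator function $g$, \citet[Lemma~2.7]{richtarik2026norms} observe that the model decrease is concave in the radius and study its slope at zero, but their Lemma~2.8 takes the multiplier of the step from the sum rule. What we add is a way of combining these ideas that removes subdifferential calculus and projections from the proof. None of the results cited here is used in it. Table~\ref{tab:compare} compares our argument with the original one.

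\begin{table}[t]
\centering
\caption{How each part of the master theorems is obtained.}
\label{tab:compare}
\footnotesize
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.23\linewidth}>{\raggedright\arraybackslash}p{0.44\linewidth}>{\raggedright\arraybackslash}p{0.26\linewidth}@{}}
\toprule
Part & \citet{qian2026} & This paper\\
\midrule
The multiplier & Fermat's rule, sum rule, normal cone of the ball & a supporting line of $V_k$\\
\midrule
Theorem~\ref{th:step}(i), (iii) & contradiction for (i); KKT conditions, subgradient inequality and claim (ii) for (iii) & $z=y$ in \eqref{eq:intro}\\
\midrule
Theorem~\ref{th:step}(ii), (iv) & complementary slackness for (ii); contradiction along a segment of minimizers for (iv) & $z=$ any minimizer in \eqref{eq:intro}\\
\midrule
Theorem~\ref{th:step}(v) & optimality condition of the proximal subproblem & rearranging \eqref{eq:intro}\\
\midrule
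Theorem~\ref{th:radii}(i), (ii) & existence, uniqueness and variational inequality of the projection onto a sublevel set; a segment argument & continuity of $V_k$; a limit in Theorem~\ref{th:step}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} The two theorems are those of Qian and Richt\'arik; our contribution is their proof.
\begin{itemize}
\item \textbf{One inequality for one step}. We prove \eqref{eq:intro} from convexity in one variable and the expansion of a square (Lemma~\ref{lm:key}). It gives every claim of the first master theorem (Theorem~\ref{th:step}), including the strict distance decrease and the formula for the stepsize, with no case distinction.
\item \textbf{Admissible radii without projections}. We obtain the second master theorem (Theorem~\ref{th:radii}) by letting the radius increase to its critical value in the first. The function $V_k$ also tells exactly when the critical step is a PGD step (Remark~\ref{rem:endpoint}).
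\end{itemize}

\section{Notation, Assumptions, and the Algorithm}\label{sec:prelim}

\paragraph{Notation.} All norms are Euclidean, $\cB(x,t)\eqdef\{z\mid\|z-x\|\le t\}$, and $\dom g$ is the set on which $g$ is finite. For $p\in\dom g$, the relation $s\in\partial g(p)$ means that $g(z)\ge g(p)+\langle s,z-p\rangle$ for all $z\in\dom g$. For $\gamma>0$, the point $\prox_{\gamma g}(u)$ is the minimizer of $g(z)+\frac{1}{2\gamma}\|z-u\|^2$. Expanding the square shows that
\begin{equation}\label{eq:pgd}
\prox_{\gamma g}\left(x_k-\gamma\nabla f(x_k)\right)=\argmin_{z\in\R^d}\left\{m_k(z)+\frac{1}{2\gamma}\|z-x_k\|^2\right\}.
\end{equation}

\paragraph{Standing assumption.} We need only the first two parts of Assumption~2.1 of \citet{qian2026}.

\begin{assumption}\label{as:basic}
The function $f:\R^d\to\R$ is differentiable, and the function $g:\R^d\to\R\cup\{+\infty\}$ is proper, closed, and convex.
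\end{assumption}

\paragraph{The algorithm.} For $x_k\in\dom g$ and $t\ge0$, let $x_{k+1}(t)$ denote any minimizer of $m_k$ over $\cB(x_k,t)$. BGD with radius $t_k$ sets $x_{k+1}=x_{k+1}(t_k)$. The model is lower semicontinuous and finite at the center of this compact ball, so its minimum there is finite and attained. Thus $V_k$ in \eqref{eq:V} is real-valued, and $V_k(t^2)=m_k(x_{k+1}(t))$.

\paragraph{Two elementary facts.} The first is the identity
\begin{equation}\label{eq:square}
\|(1-\theta)p+\theta z-x\|^2=(1-\theta)\|p-x\|^2+\theta\|z-x\|^2-\theta(1-\theta)\|z-p\|^2 .
\end{equation}
The second concerns a convex function $V:[0,\infty)\to\R$ and a point $r_0>0$. By the definition of convexity, the chord slope $\frac{V(r)-V(r_0)}{r-r_0}$ is nondecreasing in $r\ne r_0$. It is therefore bounded near $r_0$, so $V$ is continuous at $r_0$. Its supremum $\sigma$ over $r<r_0$ defines a supporting line:
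\begin{equation}\label{eq:line}
V(r)\ge V(r_0)+\sigma(r-r_0),\qquad r\ge0.
\end{equation}

\section{Master theorems}

We begin with the main theorem, which compares a step with a reference point $y$. Complete proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}[{\citealp[Theorem~3.1]{qian2026}}]\label{th:step}
Under Assumption~\ref{as:basic}, take $x_k,y\in\dom g$ and $t_k>0$. Suppose that a minimizer $x_{k+1}$ of $m_k$ over $\cB(x_k,t_k)$ satisfies $m_k(x_{k+1})>m_k(y)$. Then
\begin{itemize}
\item[(i)] $t_k<\|x_k-y\|$;
\item[(ii)] $\|x_{k+1}-x_k\|=t_k$;
\item[(iii)] $\|x_{k+1}-y\|^2<\|x_k-y\|^2-t_k^2$;
\item[(iv)] $m_k$ has no other minimizer over $\cB(x_k,t_k)$;
\item[(v)] there is $s\in\partial g(x_{k+1})$ with $\nabla f(x_k)+s\ne0$ such that
$$
x_{k+1}=\prox_{\gamma_k g}\left(x_k-\gamma_k\nabla f(x_k)\right),\qquad \gamma_k=\frac{t_k}{\|\nabla f(x_k)+s\|}>0.
$$
\end{itemize}
\end{theorem}

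The hypothesis enters only once: it makes the left-hand side of \eqref{eq:intro} negative at $z=y$. Hence the supporting line is not horizontal, and its slope determines the stepsize, $\gamma_k=1/(2\lambda)$.

The second theorem concerns the set of radii to which Theorem~\ref{th:step} applies,
\begin{equation}\label{eq:T}
\cT_k(y)\eqdef\{t>0\mid m_k(x_{k+1}(t))>m_k(y)\}=\{t>0\mid V_k(t^2)>m_k(y)\}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~3.3]{qian2026}}]\label{th:radii}
Under Assumption~\ref{as:basic}, take $x_k,y\in\dom g$.
\begin{itemize}
\item[(i)] The set $\cT_k(y)$ is nonempty exactly when $m_k(x_k)>m_k(y)$. If it contains $\bar t$, then it contains $(0,\bar t)$.
\item[(ii)] If $\cT_k(y)$ is nonempty, then $\cT_k(y)=(0,b)$ with $0<b\le\|x_k-y\|$. The minimizer $x_{k+1}(b)$ of $m_k$ over $\cB(x_k,b)$ is unique and satisfies
\begin{gather*}
m_k(x_{k+1}(b))=m_k(y),\qquad \cT_k(x_{k+1}(b))=(0,b),\qquad \|x_{k+1}(b)-x_k\|=b,\\
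\|x_{k+1}(b)-y\|^2\le\|x_k-y\|^2-b^2,\\
\|x_{k+1}(t)-x_{k+1}(b)\|^2<b^2-t^2\quad\text{for all }0<t<b.
\end{gather*}
\item[(iii)] If $x_\star$ solves \eqref{eq:problem} and $t>0$ satisfies $\langle\nabla f(x_k)-\nabla f(x_\star),x_{k+1}(t)-x_\star\rangle>0$, then $t\in\cT_k(x_\star)$.
\end{itemize}
\end{theorem}

Here $b^2$ is the first point at which $V_k$ reaches the level $m_k(y)$. Qian and Richt\'arik prove the last inequality of (ii) at the end. We prove it before uniqueness and the distance bound, because it shows that $x_{k+1}(t)\to x_{k+1}(b)$ as $t\uparrow b$, and both of those claims follow from this convergence.

\begin{remark}
Apart from Theorem~\ref{th:radii}(iii) and the wording of Theorem~\ref{th:step}(v), the splitting of $m_k$ into a linear term and $g$ plays no role. Our proofs therefore also cover the extension to arbitrary proper, closed, convex models in \citet[Remark~3.4]{qian2026}.
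\end{remark}

\begin{remark}\label{rem:endpoint}
\citet[Remark~3.6]{qian2026} show by an example that $x_{k+1}(b)$ need not be a PGD step. The function $V_k$ gives an exact criterion. For $\lambda>0$, definition \eqref{eq:V} yields
$$
\inf_z\left\{m_k(z)+\lambda\|z-x_k\|^2\right\}=\inf_{r\ge0}\left\{V_k(r)+\lambda r\right\},
$$
and the objective on the left equals $V_k(b^2)+\lambda b^2$ at $z=x_{k+1}(b)$. By \eqref{eq:pgd}, this point is the PGD step with stepsize $1/(2\lambda)$ if and only if $V_k$ has a supporting line of slope $-\lambda$ at $b^2$. The smallest supporting slope is the left derivative. Hence $x_{k+1}(b)$ is a PGD step for some stepsize if and only if the left derivative of $V_k$ at $b^2$ is negative.
\end{remark}

\section{Conclusion}

Both master theorems of BGD follow from the convexity of the optimal model value in the squared radius. A supporting line gives the first, and continuity then gives the second. The convergence rates of \citet{qian2026} use these theorems only through their statements, so the proofs below can replace the original ones with no loss in the rates.

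\appendix

\section{Proofs for the master theorems}\label{sec:proofs}

Since the iteration is fixed, we abbreviate $x\eqdef x_k\in\dom g$, $m\eqdef m_k$ and $V\eqdef V_k$.

\begin{lemma}\label{lm:key}
The function $V$ is convex and nonincreasing. If $t>0$ and $p$ minimizes $m$ over $\cB(x,t)$, then there is $\lambda\ge0$ such that
\begin{equation}\label{eq:key}
m(z)-m(p)\ \ge\ \lambda\left(t^2+\|z-p\|^2-\|z-x\|^2\right)\qquad\text{for all }z\in\dom g.
\end{equation}
\end{lemma}

\begin{proof}
The feasible set in \eqref{eq:V} grows with $r$, so $V$ is nonincreasing. Let $z_0,z_1$ attain $V(r_0),V(r_1)$, and let $\theta\in[0,1]$. By \eqref{eq:square}, the point $(1-\theta)z_0+\theta z_1$ is feasible for $(1-\theta)r_0+\theta r_1$, and its model value is at most $(1-\theta)V(r_0)+\theta V(r_1)$. So $V$ is convex.

Let $-\lambda\le0$ be the slope of the supporting line \eqref{eq:line} at $t^2$. Since $V(t^2)=m(p)$, every $w\in\R^d$ satisfies
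\begin{equation}\label{eq:support}
m(w)\ \ge\ V(\|w-x\|^2)\ \ge\ m(p)+\lambda\left(t^2-\|w-x\|^2\right).
\end{equation}
Take $w=(1-\theta)p+\theta z$ with $0<\theta<1$. Using in turn the convexity of $m$, inequality \eqref{eq:support}, and identity \eqref{eq:square} with $\|p-x\|\le t$, we get
\begin{align*}
\theta\left(m(z)-m(p)\right)\ \ge\ m(w)-m(p)\ &\ge\ \lambda\left(t^2-\|w-x\|^2\right)\\
&\ge\ \theta\lambda\left(t^2+(1-\theta)\|z-p\|^2-\|z-x\|^2\right).
\end{align*}
Divide by $\theta$ and let $\theta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:step}}

Apply Lemma~\ref{lm:key} with $t=t_k$ and $p=x_{k+1}$.

\medskip\noindent\textbf{Step 1: Substituting the reference point.} At $z=y$, the left-hand side of \eqref{eq:key} is negative. Hence $\lambda>0$ and
$$
t^2+\|y-p\|^2<\|y-x\|^2 .
$$
This gives \emph{(i)} and \emph{(iii)}.

\medskip\noindent\textbf{Step 2: Substituting a minimizer.} Let $z$ be any minimizer of $m$ over $\cB(x,t)$, possibly $p$ itself. The left-hand side of \eqref{eq:key} is zero and $\lambda>0$, so
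$$
t^2+\|z-p\|^2\le\|z-x\|^2\le t^2 .
$$
Thus $z=p$ and $\|p-x\|=t$. This gives \emph{(ii)} and \emph{(iv)}.

\medskip\noindent\textbf{Step 3: Rearranging.} Put $\gamma_k\eqdef1/(2\lambda)$. Since $t=\|p-x\|$, inequality \eqref{eq:key} reads
$$
m(z)+\frac{\|z-x\|^2}{2\gamma_k}\ \ge\ m(p)+\frac{\|p-x\|^2}{2\gamma_k}+\frac{\|z-p\|^2}{2\gamma_k},
$$
so $p=\prox_{\gamma_k g}(x-\gamma_k\nabla f(x))$ by \eqref{eq:pgd}. The right-hand side of \eqref{eq:key} also equals $\langle x-p,z-p\rangle/\gamma_k$. Hence \eqref{eq:key} says that $s\eqdef(x-p)/\gamma_k-\nabla f(x)$ lies in $\partial g(p)$. As $\|\nabla f(x)+s\|=t/\gamma_k>0$, this gives \emph{(v)}. \qed

\subsection{Proof of Theorem~\ref{th:radii}}

Being convex, $V$ is continuous on $(0,\infty)$. It is also continuous at $0$: as $t\downarrow0$, we have $x_{k+1}(t)\to x$ and $V(t^2)=m(x_{k+1}(t))\le m(x)=V(0)$, and $m$ is lower semicontinuous.

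\medskip\noindent\emph{(i)} Both claims follow from \eqref{eq:T}, since $V$ is continuous and nonincreasing with $V(0)=m(x)$.

\medskip\noindent\emph{(ii)} Here $V(0)>m(y)\ge V(\|x-y\|^2)$. By continuity, there is a smallest $b\ge0$ with $V(b^2)=m(y)$, and $0<b\le\|x-y\|$. By monotonicity, $\cT_k(y)=(0,b)$.

Let $q$ be any minimizer of $m$ over $\cB(x,b)$. Then $m(q)=m(y)$, so $\cT_k(q)=(0,b)$. For $0<t<b$, claims (i) and (iii) of Theorem~\ref{th:step} with reference point $q$ give
$$
t<\|x-q\|\le b,\qquad \|x_{k+1}(t)-q\|^2<\|x-q\|^2-t^2 .
$$
The first relation forces $\|x-q\|=b$. The second then becomes $\|x_{k+1}(t)-q\|^2<b^2-t^2$. In particular $q=\lim_{t\uparrow b}x_{k+1}(t)$, so $q$ is unique. Letting $t\uparrow b$ in Theorem~\ref{th:step}(iii) with reference point $y$ gives $\|q-y\|^2\le\|x-y\|^2-b^2$.

\medskip\noindent\emph{(iii)} For this claim we follow \citet{qian2026}, writing out the optimality condition at $x_\star$. Let $z=x_{k+1}(t)$ and $0<\theta<1$. The optimality of $x_\star$ and the convexity of $g$ give
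$$
0\le\frac{F(x_\star+\theta(z-x_\star))-F(x_\star)}{\theta}\le\frac{f(x_\star+\theta(z-x_\star))-f(x_\star)}{\theta}+g(z)-g(x_\star).
$$
Letting $\theta\downarrow0$ yields $g(z)-g(x_\star)\ge-\langle\nabla f(x_\star),z-x_\star\rangle$. Therefore
$$
m(z)-m(x_\star)\ge\langle\nabla f(x)-\nabla f(x_\star),z-x_\star\rangle>0,
$$
that is, $t\in\cT_k(x_\star)$. \qed

\end{document}
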